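# ON THE EVALUATION COMPLEXITY OF FINDING CRITICAL POINTS FOR WHOLE FAMILIES OF COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis, Gould, and Toint showed that $\mathcal O(\epsilon^{-2})$ evaluations yield an $\epsilon$-critical point of $f+h(c)$ for one convex Lipschitz function $h$. This order cannot be lowered, but we show that it suffices for infinitely many problems at once. Suppose that $f$ and $c$ have globally Lipschitz derivatives and that $f$ and $h(c)$ are bounded below. One deterministic run with $\mathcal O(\epsilon^{-2})$ evaluations then produces an $\epsilon$-critical point of $f+\phi(h(c))$ for *every* nondecreasing convex $\phi$ with slope below a given bound. We also treat objectives with $d$ weighted composite terms, each bounded below. All weights in a fixed box of positive values are covered by $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ evaluations when $d=2$, and by $\mathcal O(\epsilon^{-d}\log(1/\epsilon))$ when $d\ge3$. These two bounds are optimal up to the logarithms. As an application, from a nearly feasible start we compute approximate KKT points of a nonconvex program for all constraint tolerances simultaneously.

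**Key words.** composite optimization, parametric optimization, trust region methods, exact penalty methods, global complexity bounds

**AMS subject classifications.** 90C30, 90C26, 90C31, 90C60, 65K05, 68Q25

## 1. Introduction.

Our subject is the composite function

$$\Phi_h(x)=f(x)+h(c(x)),\tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex, while $h$ is convex, Lipschitz, and known. Cartis, Gould, and Toint [5, Theorems 2.4 and 2.7] proved that first-order methods find an $\epsilon$-critical point of (1.1) within $\mathcal O(\epsilon^{-2})$ evaluations of $f$, $c$, and their derivatives; see [8, 18] for related bounds. In high dimension the exponent is best possible, even when $h=0$ [4]. Later work has addressed higher derivatives [6], sampled data [19], and the cost of the subproblems [20], in each case for a single problem.

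We keep the oracle, the criticality measure, and the order of the bound in [5], and strengthen the conclusion. An evaluation of $f$ and $c$ does not involve $h$, and $h$ is often a modeling choice that the user would like to vary. Consider therefore the family

$$\Phi_\phi(x)=f(x)+h_0(c(x))+\phi\big(h_1(c(x))\big),\tag{1.2}$$

where $h_0$ and $h_1$ are fixed convex Lipschitz functions and $\phi$ ranges over all nondecreasing convex functions with slope at most $\rho$. Assume that the derivatives of $f$ and $c$ are globally Lipschitz and that $f+h_0(c)$ and $h_1(c)$ are bounded below. Our main result, Theorem 2.4, is that *one sequence of $\mathcal O(\epsilon^{-2})$ evaluation points contains an $\epsilon$-critical point of every member of* (1.2). The algorithm needs no Lipschitz constants for $f$ or $c$. The choice $h_1=0$ gives back the bound of [5].

For an example, take $h_0=0$ and $h_1=\|\cdot\|$. Then (1.2) contains the exact penalty function for every parameter up to $\rho$, together with its Huber smoothings. For every $\tau\ge0$ it also contains $f+\rho\max\{\|c\|-\tau,0\}$, the penalty function of

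$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad\|c(x)\|\le\tau.\tag{1.3}$$

For $\tau=0$, the bounds of [5, Theorem 3.2] are $\mathcal O(\epsilon^{-2})$ with bounded penalty parameters and $\mathcal O(\epsilon^{-5})$ otherwise. With $f$ bounded below and a nearly feasible start, we obtain approximate KKT points for all $\tau\ge0$ together. The cost is $\mathcal O(\epsilon^{-2})$ when the multipliers are bounded and $\mathcal O(\epsilon^{-3})$ in general.

Several independent weights, as in

$$\Phi_\lambda(x)=f(x)+h_0(c(x))+\sum_{i=1}^d\lambda_ih_i(c(x)),\qquad\lambda\in[1,2]^d,\tag{1.4}$$

call for a different method. Solving separately on a grid of spacing proportional to $\epsilon$ gives the bound $\mathcal O(\epsilon^{-d-2})$. Warm starts along a path through the grid give $\mathcal O(\epsilon^{-d-1})$, by a telescoping argument of the kind used in [14]. If (1.4) is bounded below for $\lambda\in[0,3]^d$, we show that the optimal order for $d\ge2$ is $\epsilon^{-d}$ up to logarithms (Theorems 2.8 and 2.9). Thus a two-parameter family costs only a squared logarithm more than a single problem.

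The closest earlier results concern approximate solution paths and surfaces for convex problems [1, 2, 12, 17]. In the nonconvex case critical points may jump as the parameters move [13]. Bounds are known there for finding one Pareto-critical point [10] and for direct-search methods that keep lists of nondominated points [7], but they do not supply a critical point for each scalarization. Discretizing (1.2) is of little use, because an $\epsilon$-net of convex Lipschitz functions on an interval has exponentially many members in $\epsilon^{-1/2}$ [3]. We know of no earlier bounds of the orders proved here for either family.

Section 2.1 treats (1.2), section 2.2 treats (1.4), and section 2.3 gives lower bounds. Problem (1.3) is the subject of section 3, and section 4 discusses what remains open.

## 2. Evaluation complexity for families of composite functions.

All norms are Euclidean. We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$, and assume the following.

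**AF.1** The functions $f$ and $c$ are continuously differentiable.

**AF.2** The derivatives $g$ and $J$ are Lipschitz on $\mathbb R^n$, with constants $L_g$ and $L_J$.

**AH.1** Each $h_i$ is convex and Lipschitz on $\mathbb R^m$, with constant $L_h$.

These are the assumptions of [5], except that AF.2 and our lower bounds on function values are imposed on all of $\mathbb R^n$ rather than along the iterates. An *evaluation* returns $f$, $c$, $g$, and $J$ at one point. As in [5], computations with data already obtained are not counted.

The linearized model of (1.1) and its decrease over a trust region are

$$l(x,s)=f(x)+g(x)^Ts+h(c(x)+J(x)s),\qquad\Psi(x,\Delta)=l(x,0)-\min_{\|s\|\le\Delta}l(x,s).$$

The criticality measure of [5] is $\Psi(x)=\Psi(x,1)$, and $x$ is *$\epsilon$-critical* if $\Psi(x)\le\epsilon$. A subscript on $\Psi$ indicates the member of the family concerned. We begin with standard estimates (cf. [5, section 2.1]).

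**LEMMA 2.1.** *Let AF.1 and AF.2 hold, let $h$ be convex with Lipschitz constant $\ell$, and let $L\ge L_g+\ell L_J$. If $\Delta\in(0,1]$ and $s$ minimizes $l(x,\cdot)$ over $\|s\|\le\Delta$, then*

$$\Psi(x,\Delta)\ge\Delta\Psi(x)\quad\text{and}\quad\Phi_h(x+s)\le\Phi_h(x)-\Psi(x,\Delta)+\tfrac12L\Delta^2.\tag{2.1}$$

*If also $\Phi_h\ge\Phi^{\rm low}$ on $\mathbb R^n$, then*

$$\Psi(x)\le\frac{\Phi_h(x)-\Phi^{\rm low}}{\Delta}+\frac{L\Delta}2.\tag{2.2}$$

*Proof.* The first inequality follows from the convexity of $l(x,\cdot)$. Taylor's theorem gives $|\Phi_h(x+s)-l(x,s)|\le\frac12L\|s\|^2$, and hence the second. Together they give (2.2). □

### 2.1. A slope-cutting approach for convex penalties.

Let $\mathcal C_\rho$ be the set of nondecreasing convex functions $\phi:\mathbb R\to\mathbb R$ with Lipschitz constant at most $\rho$ and $\phi(0)=0$. Put

$$F(x)=f(x)+h_0(c(x)),\qquad v(x)=h_1(c(x)),$$

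so that $\Phi_\phi=F+\phi(v)$. We assume

**AB.1** $F(x)\ge F^{\rm low}$ and $v(x)\ge0$ for all $x$.

Any lower bound on $v$ can be shifted to zero. For penalty functions of $\|c\|$, AB.1 asks only that $f$ be bounded below, as in [5, Theorem 3.2].

At a given point $x$, the model changes in $F$ and $v$ are

$$p(s)=g^Ts+h_0(c+Js)-h_0(c),\qquad q(s)=h_1(c+Js)-h_1(c).$$

Both are convex and vanish at $s=0$. Writing $v$ for $v(x)$, we have

$$\Psi_\phi(x,\Delta)=-\min_{\|s\|\le\Delta}\big[p(s)+\phi(v+q(s))-\phi(v)\big].\tag{2.3}$$

We denote by $\Psi_F(x)=-\min_{\|s\|\le1}p(s)$ the criticality measure of $F$. Primes on members of $\mathcal C_\rho$ denote right derivatives, and $\phi\preceq\chi$ means that $\phi'\le\chi'$ everywhere.

Algorithm 2.1 keeps one piecewise linear function $\chi\in\mathcal C_\rho$ such that $\phi\preceq\chi$ for every $\phi$ that has no $\epsilon$-critical iterate yet. It takes trust-region steps on $\Phi_\chi$. When these stall, it lowers the slopes of $\chi$ in a way that discards only functions for which the current point is $\epsilon$-critical. Neither action increases $\Phi_\chi(x)$, so a single initial gap pays for the entire family. Eliminating candidates monotonically from the top of an ordered set is familiar from deferred acceptance [11].

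> **Algorithm 2.1: A slope-cutting trust-region algorithm for (1.2).**
>
> **Step 0: Initialization.** Given $x_0$, $\rho>0$, and $\epsilon>0$, evaluate at $x_0$. Set $x=x_0$, $\Delta=\frac12$, and $\chi(t)=\rho t$.
>
> **Step 1: Step calculation.** If $\Delta\Psi_F(x)>\epsilon/4$, reduce $\Delta$ to $\epsilon/(4\Psi_F(x))$. Compute a minimizer $s_*$ in (2.3) for $\phi=\chi$. If $\Psi_\chi(x,\Delta)\le\Delta\epsilon/4$, go to Step 3.
>
> **Step 2: Trial point.** Evaluate at $x+s_*$. If $\Phi_\chi(x+s_*)\le\Phi_\chi(x)-\Delta\epsilon/8$, replace $x$ by $x+s_*$; otherwise halve $\Delta$. Go to Step 1.
>
> **Step 3: Termination.** If $\Psi_F(x)\le\epsilon$, stop and return all iterates.
>
> **Step 4: Cut.** Let $y$ be the multiplier in Lemma 2.2, and set $\theta=\epsilon/(4y)$. Define $\chi_+$ by $\chi_+(0)=0$ and
> $$\chi_+'(t)=\begin{cases}\min\{\chi'(t),(1-2\Delta)y\}&\text{if }t<v(x)+\theta,\\ \chi'(t)&\text{otherwise.}\end{cases}\tag{2.4}$$
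> Replace $\chi$ by $\chi_+$ and go to Step 1.

The right-hand side of (2.4) is nondecreasing and right-continuous, with values in $[0,\rho]$. Hence $\chi_+\in\mathcal C_\rho$ and $\chi_+\preceq\chi$. Our first task is to show that cuts are well defined and make progress.

**LEMMA 2.2.** *Let AF.1, AH.1, and AB.1 hold. Whenever Step 4 is reached, there is a $y\in\partial\chi(v+q(s_*))$ such that $s_*$ minimizes $p+yq$ over $\|s\|\le\Delta$. Any such $y$ is positive and satisfies*

$$p(s)+yq(s)\ge-\epsilon/4\quad\text{for all }\|s\|\le1.\tag{2.5}$$

*Moreover,*

$$\chi_+(t)\le\chi(t)-\Delta\epsilon/4\quad\text{for all }t\ge v(x)+L_h\|J(x)\|.\tag{2.6}$$

*Proof.* As $\chi$ is convex and nondecreasing, every subgradient of $s\mapsto\chi(v+q(s))$ at $s_*$ has the form $y\xi$, with $y\in\partial\chi(v+q(s_*))$ and $\xi\in\partial q(s_*)$ [15, Theorem VI.4.3.1]. The optimality condition for $s_*$ therefore provides the required $y\ge0$. With $q_*=q(s_*)$,

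$$\Psi_\chi(x,\Delta)=\big[-p(s_*)-yq_*\big]+\big[\chi(v)-\chi(v+q_*)+yq_*\big].$$

Both brackets are nonnegative, so each is at most $\Delta\epsilon/4$. The bound on the first says that $p+yq\ge-\Delta\epsilon/4$ on the ball of radius $\Delta$, and convexity gives (2.5). The bound on the second, with the subgradient inequality at $v+q_*$, gives

$$\chi(v+t)-\chi(v)\ge yt-\Delta\epsilon/4\quad\text{for all }t.\tag{2.7}$$

Since $\Psi_F(x)>\epsilon$, some $s$ in the unit ball has $p(s)<-\epsilon$. Then (2.5) gives $yq(s)>3\epsilon/4$. Thus $y>0$ and $\theta<q(s)\le L_h\|J(x)\|$.

By (2.7), $\chi$ rises by at least $(1-\Delta)\epsilon/4$ over $[v,v+\theta]$. By (2.4), $\chi_+$ rises by at most $(1-2\Delta)\epsilon/4$ there. Since $v\ge0$, $\chi_+(0)=\chi(0)$, and $\chi_+\preceq\chi$, (2.6) follows. □

The next lemma shows that no function is discarded too early.

**LEMMA 2.3.** *Let AF.1, AH.1, and AB.1 hold. Suppose that Step 3 is reached and that $\phi\in\mathcal C_\rho$ satisfies $\phi\preceq\chi$. Then $\Psi_\phi(x)\le\epsilon$ if the algorithm stops, or if it makes a cut for which $\phi\preceq\chi_+$ fails.*

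*Proof.* Fix $\|s\|\le1$, abbreviate $p(s)$ and $q(s)$ to $p$ and $q$, and let

$$r=p+\phi(v+q)-\phi(v).$$

We must show that $r\ge-\epsilon$.

Suppose that $q\le0$. Then $\phi\preceq\chi$ implies $\phi(v+q)-\phi(v)\ge\chi(v+q)-\chi(v)$. By (2.1) and the test in Step 1,

$$r\ge-\Psi_\chi(x)\ge-\Psi_\chi(x,\Delta)/\Delta\ge-\epsilon/4.$$

Now suppose that $q>0$. If the algorithm stops, then $r\ge p\ge-\Psi_F(x)\ge-\epsilon$. Otherwise, the failure of $\phi\preceq\chi_+$ means that $\phi'(t)>(1-2\Delta)y$ for some $t<v+\theta$. Hence $\phi'\ge(1-2\Delta)y$ on $[v+\theta,\infty)$. Since $\phi'\ge0$ everywhere,

$$\phi(v+q)-\phi(v)\ge(1-2\Delta)y(q-\theta)\ge(1-2\Delta)yq-\epsilon/4.$$

Using (2.5) and the bound $\Delta\Psi_F(x)\le\epsilon/4$ enforced in Step 1, we conclude that

$$r\ge(1-2\Delta)(p+yq)+2\Delta p-\frac\epsilon4\ge-\frac\epsilon4-\frac\epsilon2-\frac\epsilon4=-\epsilon.\qquad\square$$

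We can now prove our main result.

**THEOREM 2.4.** *Let AF.1, AF.2, AH.1, and AB.1 hold. Let $L$ and $D$ be any numbers with*

$$L\ge L_g+(1+\rho)L_hL_J,\qquad D\ge F(x_0)+\rho v(x_0)-F^{\rm low},\qquad\epsilon\le D\le L.$$

*Then Algorithm 2.1 terminates after at most*

$$67\,LD\,\epsilon^{-2}\tag{2.8}$$

*evaluations. For every $\phi\in\mathcal C_\rho$, one of its iterates $x$ satisfies*

$$\Psi_\phi(x)\le\epsilon\quad\text{and}\quad\Phi_\phi(x)\le F(x_0)+\rho v(x_0).\tag{2.9}$$

*Proof.* For each $\phi\in\mathcal C_\rho$, the function $h_0+\phi\circ h_1$ is convex with Lipschitz constant $(1+\rho)L_h$. Thus Lemma 2.1 applies to the whole family with the same $L$.

Because $v\ge0$ and $\chi_+\preceq\chi$, a cut cannot increase $\Phi_\chi(x)$. Neither can Step 2. Throughout the run, therefore,

$$F^{\rm low}\le F(x)\le\Phi_\chi(x)\le F(x_0)+\rho v(x_0)\le F^{\rm low}+D.\tag{2.10}$$

We next bound the radius from below. By (2.2) with unit radius and (2.10), $\Psi_F(x)\le D+L/2\le3L/2$. Hence any radius assigned in Step 1 is at least $\epsilon/(6L)$. By (2.1), Step 2 accepts its trial point whenever $\Delta\le\epsilon/(4L)$. It follows that $\Delta\ge\epsilon/(8L)$ at all times.

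Since $\Delta$ never increases, at most $\log_2(4L/\epsilon)$ trial points are rejected. Each accepted point lowers $\Phi_\chi(x)$ by at least $\epsilon^2/(64L)$, so by (2.10) at most $64LD\epsilon^{-2}$ are accepted. Counting also the evaluation at $x_0$, and using

$$1+\log_2(4L/\epsilon)\le3L/\epsilon\le3LD\epsilon^{-2},$$

we obtain (2.8).

Between consecutive evaluations, and after the last one, $x$ is fixed. By (2.6) and $\chi\ge0$ on $[0,\infty)$, only finitely many cuts occur in each such period. Thus the algorithm terminates.

Finally, let $\phi\in\mathcal C_\rho$. Initially $\phi\preceq\chi$. Either this relation first fails at some cut or it persists until termination. In both cases Lemma 2.3 gives $\Psi_\phi(x)\le\epsilon$ at the iterate then current. Just before that cut or termination we have $\phi(v(x))\le\chi(v(x))$, so (2.10) completes (2.9). □

The order of (2.8) in $\epsilon$ is optimal, since it is already needed for one member [4]. The iterate in (2.9) can be located from stored data, so $\phi$ may be chosen after the run has ended. If $v(x)+L_h\|J(x)\|\le\bar v$ at the iterates, then (2.6) limits the number of cuts to $32\rho\bar vL\epsilon^{-2}$. In that case the number of convex subproblems is also $\mathcal O(\epsilon^{-2})$.

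For a bounded scalar inner function, monotonicity of the outer function is unnecessary.

**COROLLARY 2.5.** *Let AF.1 and AF.2 hold with $m=1$. Suppose that $f$ is bounded below and that $|c|\le\bar c$ for a known $\bar c$. Given $L_h>0$, one can compute with $\mathcal O(\epsilon^{-2})$ evaluations a list that contains an $\epsilon$-critical point of* (1.1) *for every convex $h$ with Lipschitz constant at most $L_h$.*

*Proof.* Take $h_0(z)=-L_hz$, $h_1(z)=L_h(z+\bar c)$, and $\rho=2$. Then AB.1 holds. The function $\phi(t)=h(t/L_h-\bar c)+t-h(-\bar c)$ lies in $\mathcal C_2$, and $h_0+\phi\circ h_1$ differs from $h$ by a constant. Apply Theorem 2.4. □

### 2.2. A potential-function approach for several weights.

We turn to (1.4) with $d\ge2$, and replace AB.1 by

**AB.2** $\Phi_\lambda(x)\ge\Phi^{\rm low}$ for all $x$ and all $\lambda\in[0,3]^d$.

This holds whenever $f+h_0(c)$ and each $h_i(c)$, $i\ge1$, are bounded below. In that case any compact box of positive weights can be treated, by covering it with finitely many rescaled copies of $[1,2]^d$. The algorithm now uses numbers $L$ and $D$ such that

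$$L\ge L_g+(1+3d)L_hL_J,\qquad D\ge\max_{\lambda\in[1,2]^d}\Phi_\lambda(x_0)-\Phi^{\rm low},\qquad\epsilon\le D\le L.\tag{2.11}$$

No tour of a multidimensional grid is monotone, so changing the weights may undo earlier descent. However, $\Phi_\lambda(x)$ is affine in $\lambda$, and a step of a symmetric *random walk* leaves it unchanged on average. Our algorithm is a deterministic version of this observation, in the spirit of the method of conditional expectations [9]. The harmonic sum in its analysis parallels Matthews' bound on cover times [16].

For an integer $N\ge1$, let

$$\Lambda=[0,3]^d\cap N^{-1}\mathbb Z^d,\qquad\Lambda_0=\Lambda\cap[1,2]^d,\qquad M=|\Lambda_0|=(N+1)^d,\qquad\nu=3N.$$

Let $\partial\Lambda$ be the part of $\Lambda$ on the boundary of $[0,3]^d$. At the remaining, interior, points define

$$(A\psi)(\lambda)=\sum_{i=1}^d\big[2\psi(\lambda)-\psi(\lambda+e_i/N)-\psi(\lambda-e_i/N)\big].$$

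We use the discrete minimum principle: if $A\psi\ge0$ at all interior points outside a set $U$, then $\psi$ attains its minimum over $\Lambda$ on $U\cup\partial\Lambda$. Indeed, all neighbors of any other minimizer are minimizers, and we may move along $e_1$ until we meet $U\cup\partial\Lambda$.

For interior $u$, let $G(\cdot,u)$ vanish on $\partial\Lambda$ and be such that $AG(\cdot,u)$ is the indicator of $u$. This Green's function is symmetric and nonnegative. For $U\subseteq\Lambda_0$, define

$$P_U(\lambda)=\frac{18d\,\nu^{d-2}}{|U|}\sum_{u\in U}G(\lambda,u),\qquad P_\emptyset=0.$$

> **Algorithm 2.2: A potential-guided algorithm for (1.4).**
>
> **Step 0: Initialization.** Given $x_0$, $N$, $L$, $D$, and $\epsilon$, evaluate at $x_0$. Set $U_0=\Lambda_0$ and $k=0$.
>
> **Step 1: Choice of weights.** Choose $(x_k^{\rm s},\lambda_k)$ to minimize $\Phi_\lambda(x)-DP_{U_k}(\lambda)$ over $x\in\{x_0,x_k\}$ and $\lambda\in U_k$.
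>
> **Step 2: Inner minimization.** Start from $x=x_k^{\rm s}$. While $\Psi_{\lambda_k}(x)>\epsilon$, minimize the model of $\Phi_{\lambda_k}$ over $\|s\|\le\epsilon/L$, replace $x$ by $x+s$, and evaluate. Call the final point $x_{k+1}$.
>
> **Step 3: Update.** Set $U_{k+1}=U_k\setminus\{\lambda_k\}$. Stop if this set is empty. Otherwise increase $k$ by one and go to Step 1.

Only two quantitative properties of the potential are needed. They involve the number

$$\Gamma=9d^22^{d-1}\sum_{j=1}^{3N}j^{d-3},$$

which is $\mathcal O(\log(N+1))$ when $d=2$ and $\mathcal O(N^{d-2})$ when $d\ge3$.

**LEMMA 2.6.** *For every nonempty $U\subseteq\Lambda_0$ and every $u\in U$,*

$$\max_{\lambda\in U}P_U(\lambda)\ge1\quad\text{and}\quad P_U(u)-P_{U\setminus\{u\}}(u)\le\Gamma/|U|.\tag{2.12}$$

*Proof.* The operator $A$ maps both $\lambda\mapsto\sum_\mu G(\lambda,\mu)$ and $\lambda\mapsto N^2(1-\|\lambda-u\|^2)/(2d)$ to the constant $1$. On $\partial\Lambda$ the first function vanishes and the second is nonpositive. The minimum principle and symmetry give

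$$\sum_\mu G(\mu,u)\ge N^2/(2d).$$

This holds for every $u\in U$, so $\sum_\mu P_U(\mu)\ge\nu^d$. There are fewer than $\nu^d$ interior points, and hence $\max_\Lambda P_U\ge1$. By the minimum principle for $-P_U$, this maximum is attained on $U$.

With zero boundary values, $A$ has the orthonormal eigenvectors

$$(2/\nu)^{d/2}\prod_{i=1}^d\sin(\pi j_i\lambda_i/3),\qquad j\in\{1,\dots,\nu-1\}^d,$$

with eigenvalues $\sum_i4\sin^2(\pi j_i/(2\nu))\ge4\|j\|^2/\nu^2$. At most $dt^{d-1}$ of these multi-indices have largest entry $t$. Therefore

$$G(u,u)\le2^{d-2}\nu^{2-d}\sum_j\|j\|^{-2}\le\frac{\Gamma}{18d\,\nu^{d-2}}.$$

Removing $u$ from $U$ deletes the term $G(u,u)$ from $P_U(u)$ and increases the coefficients of the other, nonnegative, terms. This proves the second inequality. □

We now bound the total descent that the inner minimizations can perform.

**LEMMA 2.7.** *Let AF.1, AF.2, AH.1, AB.2, and* (2.11) *hold. The decreases $\delta_k=\Phi_{\lambda_k}(x_k^{\rm s})-\Phi_{\lambda_k}(x_{k+1})$ satisfy*

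$$\sum_{k=0}^{M-1}\delta_k\le D\,\Gamma\,(1+\ln M).$$

*Proof.* By (2.1), each inner step lowers the objective by at least $\epsilon^2/(2L)$, so Step 2 terminates. For $0\le k\le M$, put

$$V_k(\lambda)=\min\{\Phi_\lambda(x_0),\Phi_\lambda(x_k)\}-\Phi^{\rm low},\qquad W_k=V_k-DP_{U_k},\qquad W_k^*=\min_\Lambda W_k.$$

Let $k<M$. As a minimum of affine functions, $V_k$ is concave, so $AV_k\ge0$. Also $AP_{U_k}=0$ outside $U_k$. Hence $W_k$ attains its minimum on $U_k\cup\partial\Lambda$.

On $\partial\Lambda$ we have $W_k=V_k\ge0$ by AB.2. On $U_k$ we have $V_k\le D$, so the first part of (2.12) shows that $W_k\le0$ somewhere in $U_k$. The choice in Step 1 is thus a minimizer over the *whole* lattice:

$$W_k^*=W_k(\lambda_k)\le0.$$

Since $V_{k+1}(\lambda_k)\le V_k(\lambda_k)-\delta_k$, the second part of (2.12) gives

$$W_{k+1}^*\le W_{k+1}(\lambda_k)\le W_k^*-\delta_k+\frac{D\Gamma}{M-k}.$$

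Sum over $k$, and use $W_0^*\le0$ and $W_M^*=\min_\Lambda V_M\ge0$. □

**THEOREM 2.8.** *Let $d\ge2$, and let AF.1, AF.2, AH.1, AB.2, and* (2.11) *hold. Put $K=LD\epsilon^{-2}$.*

(i) *Algorithm 2.2 finds an $\epsilon$-critical point for each of the $(N+1)^d$ weights in $\Lambda_0$, using at most $1+2\Gamma(1+\ln M)K$ evaluations.*

(ii) *Run with tolerance $\epsilon/2$ and $N=\lceil5\sqrt K\,\rceil$, it finds an $\epsilon$-critical point for every $\lambda\in[1,2]^d$. The number of evaluations is*

$$\mathcal O\big(K\log^2(2K)\big)\ \text{ if }d=2,\qquad\mathcal O\big(K^{d/2}\log(2K)\big)\ \text{ if }d\ge3,$$

*with constants that depend only on $d$.*

*Proof.* Each starting point $x_k^{\rm s}$ has already been evaluated, and inner minimization $k$ takes at most $2L\delta_k\epsilon^{-2}$ steps. Lemma 2.7 gives (i), and with it the count in (ii).

Let $\lambda\in[1,2]^d$, choose $k$ with $\|\lambda-\lambda_k\|_\infty\le1/N$, and let $x=x_{k+1}$. Put $\mu=\lambda_k+N(\lambda-\lambda_k)$. Both $\mu$ and $2\lambda_k-\mu$ lie in $[0,3]^d$. Since $\Phi_{\lambda_k}(x)\le\Phi_{\lambda_k}(x_0)\le\Phi^{\rm low}+D$, AB.2 gives

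$$\Phi_\mu(x)=2\Phi_{\lambda_k}(x)-\Phi_{2\lambda_k-\mu}(x)\le\Phi^{\rm low}+2D.$$

Inequality (2.2) with $\Delta=\sqrt{D/L}$ then shows that $\Psi_\mu(x)\le\frac52\sqrt{LD}$. The criticality measure at $x$ is a maximum of functions affine in the weights, and so is convex in them. Hence

$$\Psi_\lambda(x)\le\Big(1-\frac1N\Big)\Psi_{\lambda_k}(x)+\frac1N\Psi_\mu(x)\le\frac\epsilon2+\frac\epsilon2=\epsilon.\qquad\square$$

### 2.3. Lower bounds.

Both parts of Theorem 2.8 are optimal apart from their logarithms. The algorithms considered here know the outer functions and all constants, and learn about $f$ and $c$ only through evaluations. They may return points that they have not evaluated.

**THEOREM 2.9.** *For each $d\ge2$ there is a $\kappa>0$ with the following property. Let $\epsilon\le D\le L$ and $K=LD\epsilon^{-2}\ge\kappa^{-2}$. Consider problems* (1.4)*, of any dimension $n$, that satisfy AF.1, AF.2, AH.1, AB.2, and* (2.11)*.*

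(i) *If $1\le N\le\kappa\sqrt K$, any deterministic algorithm that returns an $\epsilon$-critical point for each $\lambda\in\Lambda_0$ needs at least $\kappa N^{d-2}K$ evaluations in the worst case.*

(ii) *Any randomized algorithm that, with probability greater than $\frac12$, returns $\epsilon$-critical points for all $\lambda\in[1,2]^d$ needs at least $\kappa K^{d/2}$ evaluations in the worst case.*

*Both statements hold already for $m=d$, $h_0=0$, linear $h_i$, bounded $c$, and $f$ bounded below.*

*Proof.* Below, $C$ denotes constants that depend only on $d$. Fix a smooth bounded function $\zeta$ with $0\le\zeta'\le1$, bounded $\zeta''$, and $\zeta(t)=t$ on $[-3,3]$. Let $x=(z,w)$ with $z\in\mathbb R^d$, and $x_0=0$. Let $h_0=0$, let $h_i$ be the $i$th coordinate function, and set

$$f(x)=\tfrac12\|z\|^2+E(z,w),\qquad c_i(x)=-\zeta(z_i).$$

Then $\Psi_\lambda=\|\nabla\Phi_\lambda\|$.

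We shall have $|E|\le C$ and $\|\nabla^2E\|\le C$, so the Lipschitz constant and initial gap in (2.11) are at most some $C_0=C_0(d)$. Multiply $f$ and $c$ by $D/C_0$ and their argument by $\sqrt{L/D}$. This gives a problem with constants $L$ and $D$, in which tolerance $\epsilon$ corresponds to tolerance $\eta=C_0/\sqrt K$ before scaling. We work with the unscaled problem.

In both constructions, $N\eta\le\omega$ for a small constant $\omega=\omega(d)\le\frac18$, and $\|\nabla_zE\|\le1/(8N)$. If $u\in\Lambda_0$ and $\|\nabla\Phi_u(x)\|\le\eta$, the vector with entries $z_i-u_i\zeta'(z_i)$ then has norm at most $1/(4N)$. This forces $|z_i|\le3$ for all $i$, and so

$$\|z-u\|\le1/(4N).\tag{2.13}$$

Let $b$ be a smooth function on $\mathbb R^d$ that equals $1$ for $\|z\|\le\frac14$ and $0$ for $\|z\|\ge\frac12$, and put $b_u(z)=b(N(z-u))$. An evaluation *belongs to* $u$ if $\|z-u\|<1/(2N)$. It belongs to at most one $u\in\Lambda_0$.

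(i) We place at each $u$ a version of the chain function of Carmon, Duchi, Hinder, and Sidford [4]. Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\alpha(t)=\pi+2\arctan t$ and $T=\lfloor\omega^2/(N\eta)^2\rfloor\ge1$, define

$$H(t)=-\alpha(t_1)+\sum_{i=2}^T\big[\sigma(-t_{i-1})\alpha(-t_i)-\sigma(t_{i-1})\alpha(t_i)\big],\qquad t\in\mathbb R^T.$$

Only adjacent variables interact, so $|H|\le CT$, $\|\nabla H\|\le C\sqrt T$, and $\|\nabla^2H\|\le C$. Two further properties are needed.

- If $t_j=\dots=t_T=0$, then $\partial_iH(t)=0$ for all $i>j$, since $\sigma(0)=\sigma'(0)=0$.
- If $t_T=0$, then $\|\nabla H(t)\|\ge1$. Indeed, every term is nonincreasing in every variable, and at the first index $i$ with $|t_i|<1$ we have $\partial_iH(t)\le-\alpha'(t_i)\le-1$.

Let $w\in\mathbb R^{2T}$ and

$$E(z,w)=4\eta^2\sum_{u\in\Lambda_0}b_u(z)\,H\big(Q_u^{\top}w/(2\eta)\big),$$

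where each $Q_u$ has $T$ orthonormal columns. Since $N^2\eta^2T\le\omega^2$, we have $|E|\le C$, $\|\nabla^2E\|\le C$, and $\|\nabla_zE\|\le C\omega^2/N\le1/(8N)$ for small $\omega$. At an $\eta$-critical point for $u$, (2.13) gives $\|\nabla_w\Phi_u\|=2\eta\|\nabla H\|$. Thus the $w$-part of that point cannot be orthogonal to the last column of $Q_u$.

We choose the columns as the algorithm runs. At the $j$th evaluation belonging to $u$, for $j\le T$, choose column $j$ of $Q_u$ orthogonal to its earlier columns and to the $w$-parts of these $j$ evaluations. Later columns will also be orthogonal to those $w$-parts. By the first property of $H$, each answer is determined by the columns already chosen.

If the algorithm stops after fewer than $MT$ evaluations, fewer than $T$ belong to some $u$. Complete every matrix with columns orthogonal to the $w$-parts of its evaluations and of the point returned for its weight. At most $2T-1$ orthogonality conditions arise for any column, so this is possible. The point returned for $u$ is then not $\eta$-critical. Hence at least

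$$MT\ge\omega^2N^{d-2}K/(2C_0^2)$$

evaluations are needed.

(ii) Omit $w$, take $N=\lfloor\omega/\eta\rfloor$, and let

$$E(z)=2\eta\sum_{u\in\Lambda_0}\xi_u\,b_u(z)(z_1-u_1),$$

with independent uniform signs $\xi_u$. Then $|E|\le C$, $\|\nabla^2E\|\le C$, and $\|\nabla E\|\le C\eta\le1/(8N)$ for small $\omega$. By (2.13), an $\eta$-critical point for $u$ satisfies $|z_1-u_1+2\eta\xi_u|\le\eta$, and therefore determines $\xi_u$.

Each evaluation depends on at most one sign. With fewer than $M$ evaluations some sign remains unseen, and the probability of success is at most $\frac12$. Finally, $M\ge(\omega/C_0)^dK^{d/2}$. Both claims follow for sufficiently small $\kappa$. □

In particular, Corollary 2.5 does not extend to $m\ge3$, even for linear $h$.

## 3. An exact penalty method for problem (1.3) at every tolerance.

We call $x$ an *$\epsilon$-KKT point* of (1.3) if, for some $y\in\mathbb R^m$,

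$$\|g(x)+J(x)^Ty\|\le\epsilon,\qquad y^Tc(x)\ge\tau\|y\|-\epsilon,\tag{3.1}$$

and

$$\|c(x)\|\le\tau+2\epsilon.\tag{3.2}$$

The second condition in (3.1) is approximate complementarity: it says that $y^T(z-c(x))\le\epsilon$ whenever $\|z\|\le\tau$. For $\tau=0$, such an $x$ is an approximate KKT point in the sense of [5, Theorem 3.1].

**THEOREM 3.1.** *Let AF.1 and AF.2 hold, and let $f\ge f^{\rm low}$ on $\mathbb R^n$. Suppose that $\epsilon\in(0,1]$ and $\|c(x_0)\|\le\epsilon$. Let $D_f\ge\max\{1,f(x_0)-f^{\rm low}\}$ and $1\le\rho\le D_f/\epsilon$. Then Algorithm 2.1, with $h_0=0$ and $h_1=\|\cdot\|$, uses at most*

$$134\,(L_g+2\rho L_J+2D_f)\,D_f\,\epsilon^{-2}$$

*evaluations. For every $\tau\ge0$, one of its iterates satisfies* (3.1) *for some $y$. That iterate is an $\epsilon$-KKT point of* (1.3) *if either*

(i) *$\|y\|\le\rho-\frac12$, or*

(ii) *$\rho=D_f/\epsilon$.*

*Proof.* Theorem 2.4, with $D=2D_f$ and $L=L_g+2\rho L_J+2D_f$, gives the count. Let $x$ satisfy (2.9) for $\phi(t)=\rho\max\{t-\tau,0\}$. Since

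$$\phi(\|z\|)=\max_{\|y\|\le\rho}\big(y^Tz-\tau\|y\|\big),$$

the minimax theorem gives, with all quantities evaluated at $x$,

$$\Psi_\phi(x)=\min_{\|y\|\le\rho}\Big\{\|g+J^Ty\|+\big[\phi(\|c\|)-y^Tc+\tau\|y\|\big]\Big\}.$$

The bracket is at least $(\rho-\|y\|)\max\{\|c\|-\tau,0\}\ge0$. At a minimizing $y$, both summands are therefore at most $\epsilon$. This proves (3.1), and also (3.2) in case (i).

In case (ii), the second part of (2.9) gives $\rho\max\{\|c\|-\tau,0\}\le D_f+\rho\epsilon=2\rho\epsilon$, which is (3.2). □

Case (ii) needs no constraint qualification and costs $\mathcal O(\epsilon^{-3})$ evaluations. For case (i), suppose that $\|J(x)^Ty\|\ge\sigma_0\|y\|$ for some $\sigma_0>0$ and all $y$, on the level set $f\le f^{\rm low}+2D_f$. This set contains the iterates, and $\|g\|^2\le2L_g(f-f^{\rm low})\le4L_gD_f$ on it. By (3.1), the choice

$$\rho=\min\Big\{D_f/\epsilon,\ 1+\big(1+2\sqrt{L_gD_f}\big)/\sigma_0\Big\}$$

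then serves every $\tau$ in $\mathcal O(\epsilon^{-2})$ evaluations. For one fixed $\tau$, these orders can also be deduced from [5, Theorem 2.4] with the same start and the same $\rho$. Theorem 3.1 adds that they suffice for all $\tau$, in the same run that handles every other penalty in $\mathcal C_\rho$.

From an arbitrary start, we may first apply [5, Algorithm 2.1] to $\|c\|$. After $\mathcal O(\epsilon^{-2})$ evaluations this gives either a suitable $x_0$ or an infeasible $\epsilon$-critical point of $\|c\|$, the alternative outcome in [5, Theorem 3.2]. The number $D_f$ can be taken independent of $\epsilon$ if $f$ is bounded above where $\|c\|\le1$.

## 4. Discussion and conclusions.

The $\mathcal O(\epsilon^{-2})$ bound of [5] is sharp for one composite function. Under global versions of its assumptions, and with the penalized quantity bounded below, we have shown that the same order covers every nondecreasing convex penalty of that quantity with slope at most $\rho$. Two independent weights cost at most a further squared logarithm. Beyond two, each weight necessarily adds a power of $1/\epsilon$.

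These results concern evaluations only. Algorithm 2.2 also requires the bounds $L$ and $D$, works with a Green's function on the parameter grid, and has constants that grow exponentially with $d$. It is therefore suited to a few weights and expensive problem functions.

Two questions remain open. We have not closed the logarithmic gaps between Theorems 2.8 and 2.9. Also, for bounded $c$ and $f$ bounded below, $\mathcal O(\epsilon^{-2})$ evaluations cover all convex outer functions with a given Lipschitz constant when $m=1$, and cannot do so when $m\ge3$. We do not know the answer for $m=2$.
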